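# Full Dependence Mixtures Require Co-occurrences of Order $T^{1/4}$

Claude

*Autonomous unpublished manuscript*

## Abstract

A Full Dependence Mixture (FDM) fits topics to the co-occurrences of token pairs, allowing arbitrary non-negative weights on pairs of topics. Its loss is known to be consistent among topics that have anchor words, but the fitting algorithm does not impose this constraint. We study the unconstrained minimizers, both for pairs and for the extension of the loss to $m$-tuples. The data come from an LDA model with $T$ anchor word topics and symmetric Dirichlet parameter $\varepsilon$, and $T$ topics are fitted.

For $\varepsilon\le1$ and large $T$, we construct global minimizers in which all but $o(T)$ of the topics are replaced by uniform mixtures of about $\sqrt T$ true topics, for every order $m\le \varepsilon T^{1/4}/5$. Conversely, for $m\ge3$ we show that in every minimizer of the population loss, all but a fraction $O(\varepsilon+\varepsilon^2\sqrt T/m^2)$ of the true topics dominate a fitted topic. Thus, when $\varepsilon$ is below an absolute constant, order $\Theta(1+\varepsilon T^{1/4})$ is necessary and sufficient for every such minimizer to retain 90% of the topics. If the weights must instead be the moments of a distribution on topic proportions, triples suffice for small $\varepsilon$ and every $T$.

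## 1 Introduction

Moment methods learn a topic model from a table of co-occurrence frequencies, so that the cost of the optimization does not depend on the number of documents. A particularly direct method of this kind is the Full Dependence Mixture (FDM) of Fisher, Kozdoba and Mannor [9]. It approximates the distribution of token pairs by a mixture of products of topics, and minimizes the Kullback-Leibler divergence by stochastic gradient steps. The weight of each pair of topics is a free non-negative parameter, so no prior on the topic proportions has to be specified.

The consistency theorem of [9] assumes that each true topic has an anchor word, that is, a token that no other topic uses. It shows that the true topics have asymptotically smaller loss than any other topics *that also have anchor words*. The algorithm, however, searches over all topics. This suggests two ways to improve the theorem. One could try to show that every minimizer is at least a recognizable copy of the truth. Failing that, one could use triples or longer tuples, which the algorithm can sample in the same way as pairs. In this paper we determine, for Latent Dirichlet Allocation (LDA) [4] with a small symmetric Dirichlet parameter, how long the tuples must be.

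### 1.1 Model Description

Let $\mu_1,\dots,\mu_T$ be topics with anchor words on a finite dictionary $\mathcal X$. Each document has topic proportions $\theta\sim \mathrm{Dir}(\varepsilon,\dots,\varepsilon)$, and its tokens are drawn independently from $\sum_k\theta_k\mu_k$. An *FDM of order $m\ge2$* is a distribution on $\mathcal X^m$ of the form
$$
M(\mu',\alpha)=\sum_{i_1,\dots,i_m\le T}\alpha_{i_1\dots i_m}\,\mu'_{i_1}\otimes\dots\otimes\mu'_{i_m}. \tag{1}
$$
Here $\mu'_1,\dots,\mu'_T$ are arbitrary topics, and the *core* $\alpha$ is a symmetric non-negative tensor whose entries sum to 1. The case $m=2$ is the model of [9].

The true distribution $M$ of $m$ tokens of a document has the form (1), with topics $\mu$ and core $\mathbb E\,\theta^{\otimes m}$. The minimizers of the population loss $D_{KL}(M\,|\,M(\mu',\alpha))$ are therefore the *exact fits*, namely the pairs with $M(\mu',\alpha)=M$.

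In an exact fit, every fitted topic is a mixture of the true ones, $\mu'_i=\sum_k\pi_i(k)\mu_k$ (Proposition 3.1). Some mixing is always possible, because the true core is strictly positive and stays so under small changes of basis. We therefore ask only that the true topics remain recognizable. We say that $\mu_i'$ *retains* $\mu_k$ if
$$
\pi_i(k)\ge0.9\,\|\pi_i\|_2 . \tag{2}
$$
This allows a diffuse background, but not a second topic of comparable weight. A fitted topic retains at most one true topic. A true topic is *lost* if no fitted topic retains it.

### 1.2 Results

Suppose that $T=q^2+q+1$ for a prime power $q$. Identify the true topics with the points of a projective plane, and take as fitted topics the uniform mixtures along its lines. These lose every true topic. For pairs, they give an exact fit as soon as $\varepsilon\ge1/q$, by the classical incidence equation of the plane. We show that for $\varepsilon\le1$ they remain an exact fit at every order up to $\varepsilon T^{1/4}/4$. In particular, for a fixed prior with $\varepsilon\le1$, no fixed order works for all $T$.

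The main part of the paper shows that this example is the worst one up to constants, when $\varepsilon$ is small. For $m\ge3$, every exact fit loses at most a fraction
$$
C\Big(\varepsilon+\frac{\varepsilon^2\sqrt T}{m^2}\Big)
$$
of the topics, where $C$ is an absolute constant.

To see where the exponent comes from, consider the plane. Condition on one token being assigned to a line $L$, and record where the lines assigned to the other tokens meet $L$. For small $\varepsilon$, matching the third moments forces two of them to meet $L$ at the same point with probability of order $1/(\varepsilon^2q)$. Matching the fifth moments makes two disjoint collisions of this kind much rarer than they would be under independence. The number of collisions has non-negative variance, so its mean must be bounded. This gives $m^2\lesssim\varepsilon^2q$. The proof extends this argument to arbitrary exact fits, whose weights may have many scales and no geometric structure.

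To summarize, we give a lower bound on the co-occurrence order that FDMs need, and an upper bound that matches it for small $\varepsilon$. We also show that the obstruction is caused by the freedom of the core: it disappears at order three if the core must be the moment tensor of a distribution on topic proportions.

## 2 Literature

The anchor words condition goes back to Donoho and Stodden [8]. Arora et al. [2, 3] showed how to recover such topics from pairs in polynomial time. Huang, Fu and Sidiropoulos [11] weakened the condition, using a determinant criterion to choose among factorizations. These methods recover the true topics from $M$ in all of our examples. Our lower bound concerns the FDM loss, which has no such selection rule.

The model (1) is a symmetric non-negative Tucker decomposition. Zhou et al. [17] relate the uniqueness of such decompositions to that of non-negative matrix factorizations. Saha, Barbarino and Gillis [14] prove identifiability at all orders, either among separable factors or under a volume criterion. Non-uniqueness for matrices is studied in [12], and Wang and Yuan [16] give uniqueness criteria for sums of non-negative rank one tensors. These works ask whether a decomposition is unique. In our setting it never is, and we ask what all decompositions have in common. We are not aware of earlier bounds on how this depends on the order.

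When the Dirichlet form of the prior is imposed in the fit, third moments identify linearly independent topics [1]; see [7] for recent identifiability results for LDA. An FDM imposes much less. Its core is only the law of an exchangeable sequence of length $m$, and such a law need not be a mixture of product laws [6]. The non-negativity of the variance of a symmetric sum is the standard constraint on such sequences, and we apply it to a sum over pairs.

Three other ingredients are classical. The incidence equation of a projective plane is discussed in [5]. Independent gamma variables and their cumulants are used for LDA in [13]. Lemma B.1 is an induction on ratios of the kind used to prove positivity of lattice gas partition functions [15].

## 3 Formal Specification

Assume that each of the $D$ documents has at least $m$ tokens. Let $\widehat M$ be the distribution of the tokens at $m$ distinct, uniformly random positions of a uniformly random document of the corpus. The loss is
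$$
L(\mu',\alpha)=-\sum_{v\in\mathcal X^m}\widehat M_v\log M(\mu',\alpha)_v .
$$
For $m=2$ this is the loss of [9].

An exact fit has the same loss as the true parameters on every corpus. Conversely, as $D\to\infty$, almost surely every limit point of minimizers of $L$ is an exact fit. Indeed, $\widehat M\to M$, the loss of the true parameters tends to the entropy of $M$, and cross entropy is jointly lower semicontinuous. Hence every limit point has zero divergence from $M$. It therefore suffices to study exact fits.

Let $G=(G_1,\dots,G_T)$ have independent gamma coordinates with shape $\varepsilon$ and scale 1. Let $A$ be an invertible non-negative $T\times T$ matrix whose rows sum to 1. Denote its column sums by $w_i$ and the rows of $A^{-1}$ by $y_i$, and set $X_i=y_i\cdot G$. We call $A$ *$m$-admissible* if
$$
\mathbb E\,X_{i_1}\cdots X_{i_n}\ge0\qquad\text{for all } n\le m \text{ and all } i_1,\dots,i_n. \tag{3}
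$$

**Proposition 3.1.** *Topics $\mu'$ belong to an exact fit of order $m$ if and only if there is an $m$-admissible matrix $A$ such that $\mu_i'=\sum_k\pi_i(k)\mu_k$ with $\pi_i(k)=A_{ki}/w_i$.*

The proof is in Section C. In particular, the number of topics that can be lost depends only on $T$, $\varepsilon$ and $m$.

## 4 Limits of Consistency

Throughout, the data follow the model of Section 1.1, and $T\ge2$. We begin with the construction.

**Theorem 4.1 (Lower bound).** *Let $q$ be a prime power with $T_0:=q^2+q+1\le T$. Suppose that either*

*(a) $m=2$ and $\varepsilon\ge1/q$, or*

*(b) $m\ge3$ and $4m/\sqrt{q+1}\le\varepsilon\le1$.*

*Then there is an exact fit of order $m$ that loses $T_0$ topics. In this fit, $T_0$ of the fitted topics are uniform mixtures of $q+1$ true topics, and the others are true topics.*

The proof is in Section D. The theorem shows that the positive gap in the consistency theorem of [9] does not extend to competitors without anchor words, even those that are far from the truth. For example, take $T=500$ and the common choice $\varepsilon=50/T$ [10]. Part (a) with $q=19$ gives a minimizer of the population loss of [9] that loses 381 topics. Part (b) applies only to much larger $T$.

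**Theorem 4.2 (Upper bound).** *There is an absolute constant $C$ such that the following holds for all $\varepsilon>0$ and $m\ge3$. In every exact fit of order $m$, all but at most*
$$
C\Big(\varepsilon+\frac{\varepsilon^2\sqrt T}{m^2}\Big)T
$$
*of the true topics $\mu_k$ are retained by a fitted topic $\mu_i'$, which moreover satisfies $\pi_i(x)\le\frac{2\varepsilon}{m-1}\pi_i(k)$ for all $x\ne k$.*

The proof is in Sections E and F. The bound is informative only for small $\varepsilon$, and it does not assert that $\mu_i'$ is close to $\mu_k$ in $\ell_1$. Together, the two theorems locate the threshold.

**Corollary 4.3.** *Let $m^*$ be the least $m\ge3$ for which every exact fit of order $m$ retains at least 90% of the topics. There are absolute constants $\varepsilon_1,T_1,C'>0$ such that for $\varepsilon\le\varepsilon_1$ and $T\ge T_1$,*
$$
\tfrac15\,\varepsilon T^{1/4}\le m^*\le3+C'\varepsilon T^{1/4}.
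$$
*Moreover, let $T\to\infty$, $\varepsilon\to0$ and $m\ge3$. The largest fraction of topics lost by an exact fit tends to 1 if $m\le\varepsilon T^{1/4}/5$, and tends to 0 if $m/(\varepsilon T^{1/4})\to\infty$.*

Indeed, let $q$ be the largest prime with $q^2+q+1\le T$. By the prime number theorem, $q=(1-o(1))\sqrt T$. So for large $T$ and $m\le\varepsilon T^{1/4}/5$, Theorem 4.1 applies with $T_0=(1-o(1))T$. The remaining claims follow from Theorem 4.2.

The last result identifies the source of the dependence on $T$.

**Proposition 4.4.** *Suppose that an exact fit of order 3 has core $\alpha=\mathbb E\,\theta'^{\otimes3}$, where $\theta'$ has an arbitrary distribution on the probability simplex. Then it loses at most $8\sqrt\varepsilon\,T$ topics.*

The proof is in Section G.

## 5 Conclusions

For anchor word LDA with a small symmetric Dirichlet parameter $\varepsilon$, every minimizer of the population FDM loss retains most topics once the order exceeds a threshold of size $\Theta(1+\varepsilon T^{1/4})$. Below the threshold, projective planes give minimizers that lose almost all topics. Thus, for a fixed prior, replacing pairs by tuples of bounded length cannot substitute for a constraint on the topics or on the core.

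Our results concern the set of minimizers, and do not say which of them a given optimizer finds. We have also not determined whether the threshold has the same form for priors that are not sparse, such as $\varepsilon=1$. For that prior we prove only the lower bound.

---

# Supplementary Material

## A Outline

Section B collects facts about gamma moments. Sections C and D prove Proposition 3.1 and Theorem 4.1. Section E derives general properties of admissible matrices. These are used in Section F for Theorem 4.2 and in Section G for Proposition 4.4.

We write $\mathbf 1$ and $J$ for the all-ones vector and matrix, $\sigma(h)=\sum_xh_x$, and $S=\sum_xG_x$.

## B Gamma Moments

For small $z$ we have $\mathbb E\,e^{z\,h\cdot G}=\prod_x(1-zh_x)^{-\varepsilon}$. The joint cumulant of $b$ linear forms $h^{(1)}\cdot G,\dots,h^{(b)}\cdot G$ is therefore
$$
\varepsilon\,(b-1)!\sum_x h^{(1)}_x\cdots h^{(b)}_x . \tag{4}
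$$
A mixed moment is the sum, over partitions of its factors, of the products of the cumulants of the blocks. Also, for a monomial $G^\kappa=\prod_xG_x^{\kappa_x}$,
$$
\mathbb E\,[(h\cdot G)\,G^\kappa]=\mathbb E[G^\kappa]\,\big(\varepsilon\sigma(h)+\kappa\cdot h\big). \tag{5}
$$

**Lemma B.1.** *Let $\sum_{j\ge0}f_jz^j/j!=\exp\big(\sum_{b\ge1}c_bz^b/b\big)$ with $c_1>0$. Suppose that $\sum_{b\ge2}|c_b|(2n/c_1)^{b-1}\le c_1/2$. Then for $1\le j\le n$ we have $f_j>0$ and $c_1/2\le f_j/f_{j-1}\le3c_1/2$.*

*Proof.* Differentiation gives $f_j=\sum_{b=1}^j\frac{(j-1)!}{(j-b)!}c_bf_{j-b}$, with $f_0=1$. By induction, $0<f_{j-b}\le(2/c_1)^{b-1}f_{j-1}$. So the terms with $b\ge2$ contribute at most $c_1f_{j-1}/2$ in absolute value. ∎

## C Proof of Proposition 3.1

View $\mu$ and $\mu'$ as matrices with $T$ columns, and consider an exact fit. Marginalizing to pairs gives $\mu\Theta\mu^\top=\mu'\alpha^{(2)}\mu'^\top$. Here $\alpha^{(2)}$ is the pair marginal of $\alpha$, and $\Theta$ is a positive multiple of $I+\varepsilon J$.

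The anchor words make the columns of $\mu$ independent, so this matrix has rank $T$. Hence $\alpha^{(2)}$ is invertible, and $\mu'=\mu\Pi$ for an invertible $\Pi$. Evaluating at the anchor words shows that $\Pi\ge0$, and summing over tokens shows that its columns sum to 1. Since $\mu$ is injective,
$$
\alpha=\mathbb E\,(\Pi^{-1}\theta)^{\otimes m}. \tag{6}
$$

Set $w=\Pi^{-1}\mathbf 1$. Then $w_i/T$ is the $i$-th row sum of the non-negative invertible matrix $\alpha^{(2)}$, so $w_i>0$. The matrix $A=\Pi\,\mathrm{diag}(w)$ has row sums 1 and column sums $w_i$.

We may write $\theta=G/S$, with $\theta$ independent of $S$. Then $X_i=S\,(\Pi^{-1}\theta)_i/w_i$. The moments in (3) are thus positive multiples of the entries of the marginals of $\alpha$, and $A$ is $m$-admissible.

Conversely, given an $m$-admissible $A$, put $\Pi=A\,\mathrm{diag}(w)^{-1}$ and define $\alpha$ by (6). It is symmetric, and it is non-negative by the same identity. Its entries sum to 1 because $\mathbf 1^\top\Pi^{-1}=\mathbf 1^\top$. Finally, $M(\mu\Pi,\alpha)=M$. ∎

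## D Proof of Theorem 4.1

Let $B$ be the point-line incidence matrix of a projective plane of order $q$, and put $\delta=1/(q+1)$. Take $A=\delta B\oplus I_{T-T_0}$. The corresponding topics have the stated form. They lose $T_0$ topics, since $1/\sqrt{q+1}<0.9$.

It remains to verify (3). The coordinates of $G$ are independent and non-negative, so we may assume that $T=T_0$. From $B^\top B=qI+J$ we get $(B^\top-\delta J)\,\delta B=q\delta I$. Thus, up to a positive factor, the variable attached to a line $L$ is
$$
X_L=\sum_x\big(1_{x\in L}-\delta\big)G_x .
$$

Fix lines $L_1,\dots,L_n$ with $n\le m$, not necessarily distinct. For $E\subseteq\{1,\dots,n\}$, define
$$
e(E)=\Big|\bigcap_{t\in E}L_t\Big|-1\ \text{ if }|E|=2,\qquad e(E)=\Big|\bigcap_{t\in E}L_t\Big|\ \text{ if }|E|\ge3 .
$$
Any two lines meet, so $e(E)\ge0$. For a set $F$ of $b$ indices, expanding the product gives
$$
\sum_x\prod_{t\in F}(1_{x\in L_t}-\delta)=\chi_b+\sum_{E\subseteq F,\ |E|\ge2}(-\delta)^{b-|E|}e(E), \tag{7}
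$$
where, using $T_0=\delta^{-2}(1-\delta+\delta^2)$,
$$
\chi_b=T_0(-\delta)^b+b(q+1)(-\delta)^{b-1}+\binom b2(-\delta)^{b-2}
=(-\delta)^{b-2}\Big[\binom{b-1}2-\delta(1-\delta)\Big].
$$
In particular, $\chi_1=1-\delta$ and $\chi_2=-\delta(1-\delta)$.

For part (a), the first moments are positive. The second moments are at least $\varepsilon^2(1-\delta)^2-\varepsilon\delta(1-\delta)$, which is non-negative when $\varepsilon\ge1/q$.

For part (b), substitute (4) and (7) into the moment-cumulant formula. Each block of a partition contributes either $\chi_b$ or the term of one subset $E$. Group the terms according to the family $\mathcal E$ of chosen subsets. These subsets are disjoint; let $s$ be their total size. The family contributes
$$
f^{(s)}_{n-s}\prod_{E\in\mathcal E}\varepsilon\,(|E|-1)!\,e(E),
$$
where $f^{(s)}_{n-s}$ is the total weight of all ways to place the other $n-s$ indices.

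Adding $j$ indices to the block of $E$ has weight $|E|(|E|+1)\cdots(|E|+j-1)(-\delta)^j$. The exponential generating function of these weights is $(1+\delta z)^{-|E|}$. A new block of size $b$ has weight $\varepsilon(b-1)!\chi_b$. Hence
$$
\sum_jf_j^{(s)}\frac{z^j}{j!}=(1+\delta z)^{-s}\exp\Big(\varepsilon\sum_{b\ge1}\chi_b\frac{z^b}b\Big)=\exp\Big(\sum_{b\ge1}c_b\frac{z^b}b\Big),\qquad c_b=\varepsilon\chi_b+s(-\delta)^b .
$$

The assumptions give $\sqrt\delta\le1/12$ and $s\delta\le m\delta\le\varepsilon/48$. So $c_1\ge0.97\varepsilon$. The number $\zeta=2m/c_1$ is then at most $0.52/\sqrt\delta$, so that $\delta\zeta\le0.044$ and $\delta\zeta^2\le0.271$. Since $|\chi_2|\le\delta$ and $|\chi_b|\le\binom{b-1}2\delta^{b-2}$ for $b\ge3$,
$$
\sum_{b\ge2}|c_b|\zeta^{b-1}\le\varepsilon\Big(\delta\zeta+\frac{\delta\zeta^2}{(1-\delta\zeta)^3}\Big)+s\delta\,\frac{\delta\zeta}{1-\delta\zeta}\le0.36\,\varepsilon\le\frac{c_1}2 .
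$$
By Lemma B.1, $f_j^{(s)}>0$ for all $j\le m$. So every family $\mathcal E$ contributes a non-negative amount, and (3) holds. ∎

## E Properties of Admissible Matrices

In this section $A$ is $m$-admissible, $m\ge3$ and $\varepsilon\le1/64$. Put $\ell=m-1$ and $\tau=\varepsilon/\ell\le1/128$. Note that $\sigma(y_i)=1$, $\sum_iw_i=T$ and
$$
G_k=\sum_iA_{ki}X_i,\qquad S=\sum_iw_iX_i .
$$

Let $\mathcal K$ be the cone of non-negative combinations of $X_1,\dots,X_T$. Write $H\preceq H'$ if $H'-H\in\mathcal K$. By (3), a product of at most $m$ elements of $\mathcal K$ has non-negative expectation, and this expectation is monotone in each factor.

**Lemma E.1.** *If $H=h\cdot G\in\mathcal K$, then $h_x\ge-\tau\sigma(h)$ for all $x$. If $0\preceq H\preceq G_k$, then*
$$
0\le\sigma(h)\le1,\qquad|h_x|\le\tau\ \ (x\ne k),\qquad\|h\|_2^2\le2 .
$$

*Proof.* The first claim is (5) applied to $\mathbb E[HG_x^\ell]\ge0$. The bounds on $\sigma(h)$ follow from $0\le\mathbb EH\le\mathbb EG_k$. The first claim for $H$ and for $G_k-H$ then bounds $h_x$. Finally, $\varepsilon\|h\|_2^2\le\mathbb EH^2\le\mathbb EG_k^2\le2\varepsilon$. ∎

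It follows that the numbers $P_{ki}=A_{ki}(y_i(k)+\tau)$ are non-negative. They satisfy
$$
\sum_iP_{ki}=1+\tau,\qquad\sum_kP_{ki}=1+\tau w_i. \tag{8}
$$

When a column $i$ is fixed, we denote it by $a$ and drop the index from $X_i$, $y_i$ and $w_i$. We then have $a\cdot y=1$, and we set
$$
g=\|a\|_2^2,\qquad\eta=g\|y\|_2^2-1\ge0,\qquad d=a-gy .
$$

**Lemma E.2.** *For every column, and all $k\ne x$,*
$$
a_k|y_x|\le\tau,\qquad a_k|1-a_ky_k|\le\tau w. \tag{9}
$$
*Moreover,*
$$
y\cdot d=-\eta,\quad\|d\|_2^2=g\eta,\quad\eta\le\varepsilon w,\quad\|d\|_\infty\le2\tau w,\quad\sum_x|y_x|d_x^2\le3\tau w\eta. \tag{10}
$$

*Proof.* The first bound in (9) is Lemma E.1 for $H=a_kX$. The second follows because $1-a_ky_k=\sum_{x\ne k}a_xy_x$. In the same way,
$$
(g-a_k^2)\,|y_k|\le\tau w. \tag{11}
$$

The two identities in (10) are direct computations. Next,
$$
d\cdot G=\sum_{j\ne i}\Big(\sum_ka_kA_{kj}\Big)X_j\in\mathcal K. \tag{12}
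$$
Therefore $0\le\mathbb E[X\,(d\cdot G)]=\varepsilon^2(w-g)-\varepsilon\eta$, which gives $\eta\le\varepsilon w$. The bound on $\|d\|_\infty$ follows from (9), (11) and the identity $d_k=a_k(1-a_ky_k)-(g-a_k^2)y_k$.

For the last bound, let $a_k$ be a largest entry of $a$. Since $a\cdot d=0$, Cauchy-Schwarz gives $a_k^2d_k^2\le(g-a_k^2)(g\eta-d_k^2)$. This rearranges to $d_k^2\le(g-a_k^2)\eta$, so $|y_k|d_k^2\le\tau w\eta$ by (11). For $x\ne k$ we have $a_x^2\le g/2$, and hence $|y_x|\le2\tau w/g$. These $x$ contribute at most $2\tau w\eta$. ∎

**Lemma E.3.** *If $a_ky_k>0.94$, then $a_x\le2\tau a_k$ for all $x\ne k$. If also $\varepsilon w\le0.09$, then $\mu_i'$ retains $\mu_k$.*

*Proof.* By (9), $a_x\le\tau/y_k\le2\tau a_k$. Also,
$$
\frac{a_k}{\sqrt g}\ge\frac{a_ky_k}{\sqrt g\,\|y\|_2}\ge\frac{0.94}{\sqrt{1+\varepsilon w}}\ge0.9 .\qquad∎
$$

## F Proof of Theorem 4.2

We may assume that $\varepsilon\le\varepsilon_0$, for an absolute constant $\varepsilon_0\le1/64$ chosen below. Otherwise the theorem is trivial with $C\ge1/\varepsilon_0$. All constants implied by $O(\cdot)$ are absolute. Until $\gamma$, $\varepsilon_0$ and $C_1$ are fixed in Section F.3, the implied constants do not depend on them.

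### F.1 Reduction to a single column

Call a row $k$ *diffuse* if $A_{ki}y_i(k)\le0.94$ for all $i$. By Lemma E.3, each column has at most one row with $a_ky_k>0.94$. At most $12\varepsilon T$ columns have $\varepsilon w_i>0.09$. So, with at most $12\varepsilon T$ exceptions, every row that is not diffuse satisfies the conclusion of the theorem. It remains to count the diffuse rows.

For each row $k$, order the columns $j$ by decreasing $A_{kj}/w_j$, breaking ties arbitrarily. Write $j>_ki$ if $j$ comes after $i$. Call a pair $(k,i)$ *good* if $k$ is diffuse and
$$
\sum_{j>_ki}P_{kj}\ge0.03 .
$$
In a diffuse row, the good columns form an initial segment. The first column that is not good has $P_{ki}\le0.95$, and the later columns have total less than $0.03$. By (8), the good columns have total at least $0.02$.

Let $p_i$ be the sum of $P_{ki}$ over the rows $k$ for which $(k,i)$ is good. The number of diffuse rows is then at most $50\sum_ip_i$. Since $\sum_iw_i=T$, it suffices to prove that every column satisfies
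$$
p=O\Big(\varepsilon(1+w)+\frac{\varepsilon^2\sqrt T}{m^2}\,w\Big). \tag{13}
$$

Fix a column $i$. Put $r=y+\tau\mathbf 1\ge0$, and let $K$ be the set of rows $k$ with $(k,i)$ good and $a_k>0$. Thus $p=\sum_{k\in K}a_kr_k$. For $k\in K$, set
$$
H_k=\sum_{j>_ki}A_{kj}X_j .
$$
Then $0\preceq H_k\preceq G_k$. The coefficient of $G_k$ in $H_k$ is at least $0.03-\tau\ge0.02$. Also, (9) gives
$$
a_k\le17\tau w\qquad(k\in K). \tag{14}
$$

We dispose of the easy cases. If $\varepsilon w>1$, then (13) follows from (8). Suppose next that some $a_k\ge1/100$, so that $|1-a_ky_k|\le100\tau w$ by (9). If $k\notin K$, then $p\le1+\tau w-a_ky_k\le101\tau w$. If $k\in K$, then $0.06\le100\tau w$, and so $p\le1+\tau w=O(\tau w)$. We may therefore assume that
$$
\varepsilon w\le1,\qquad\max_ka_k<1/100,\qquad p\ge C_1\varepsilon(1+w), \tag{15}
$$
where $C_1\ge1$ is an absolute constant chosen below.

It follows that $g\le w/100$. Moreover, $a\cdot y=1$ forces $\|y\|_1\ge100$, while $y\ge-\tau$ gives $\|y\|_1\le1+2\tau T$. Hence
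$$
\tau T\ge1,\qquad\|y\|_1\le3\tau T .
$$

### F.2 Reweighting

We will reweight the fitted topics in favor of those that overlap topic $i$. To this end define
$$
U=u\cdot G,\qquad u=\frac d{2\varepsilon w}+\xi\mathbf 1,\qquad\xi=\frac{w+g}{2\varepsilon wT}\le\frac1{\varepsilon T}\le\frac1\ell .
$$
Then $\mathbb EU=1$. By (12), $U=\sum_j\omega_jX_j\in\mathcal K$, where
$$
2\varepsilon w\,\omega_j=1_{j\ne i}\sum_ka_kA_{kj}+\frac{(w+g)w_j}T. \tag{16}
$$

Put $t=\eta/(2\varepsilon w)$, so that $0\le t\le1/2$. From (10) and the bounds at the end of Section F.1,
$$
\|u\|_\infty\le\frac2\ell,\qquad\varepsilon\|u\|_2^2\le\frac t{100}+\frac2\ell,\qquad y\cdot u=\xi-t,\qquad\sum_x|y_x|u_x^2\le\frac{3t}\ell+\frac6{\ell^2}. \tag{17}
$$
Since $\|y\|_2^2\|d\|_2^2=\eta(1+\eta)\le2$, we also have
$$
\varepsilon\sum_x|y_x||u_x|\le\frac1w+1. \tag{18}
$$

Let $\nu_j=\mathbb EU^j$. Suppose that $1\le n\le\ell/100$ and $nt\le5$. Lemma B.1 applies to the $\nu_j$ with $c_1=1$ and $c_b=\varepsilon\sum_xu_x^b$, because
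$$
\sum_{b\ge2}|c_b|(2n)^{b-1}\le\frac{2n\varepsilon\|u\|_2^2}{0.96}<\frac12 .
$$
Thus $\nu_j>0$, and
$$
1/2\le\nu_j/\nu_{j-1}\le3/2\qquad(1\le j\le n). \tag{19}
$$

Weighting by $e^{zU}$ multiplies the scale of $G_x$ by $\psi_x=(1-zu_x)^{-1}$. So, for a polynomial $F(G)$,
$$
\mathbb E[Fe^{zU}]=\mathbb E[e^{zU}]\,\widehat F(z),\qquad\widehat F(z):=\mathbb EF(\psi_1G_1,\dots,\psi_TG_T).
$$
Comparing coefficients gives
$$
\mathbb E[FU^j]=\sum_{b=0}^j\frac{j!}{(j-b)!}\,\nu_{j-b}\,\widehat F_b, \tag{20}
$$
where $\widehat F_b$ is the coefficient of $z^b$ in $\widehat F$.

Take $F=h\cdot G\in\mathcal K$, for which $\widehat F_b=\varepsilon\sum_xh_xu_x^b$. The left side of (20) is non-negative for $j=n$. Dividing by $\varepsilon\nu_n$ and using (19), we obtain
$$
0\le\sigma(h)+\rho\,n\,(h\cdot u)+5n^2\sum_x|h_x|u_x^2,\qquad\rho=\frac{\nu_{n-1}}{\nu_n}\in\Big[\frac23,2\Big]. \tag{21}
$$

**Lemma F.1.** *We have $t\le500/\ell$. If $\ell\ge100$ and $0\preceq h\cdot G\preceq G_k$, then $\sum_x|h_x|u_x^2=O(\ell^{-2})$ and $|h\cdot u|=O(1/\ell)$.*

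*Proof.* Suppose that $t>500/\ell$, and take $n=\lceil4/t\rceil$. Then $4\le nt\le5$ and $n\le\ell/100$. By (17), the right side of (21) for $h=y$ is at most
$$
1+0.02-\tfrac83+5\,(0.15+0.0006)<0 ,
$$
which is a contradiction.

Consequently $\varepsilon\|u\|_2^2\le7/\ell$, and (19)–(21) hold for every $1\le n\le\ell/100$. By Lemma E.1,
$$
\sum_x|h_x|u_x^2\le\sqrt2\,u_k^2+\tau\|u\|_2^2=O(\ell^{-2}).
$$
Now (21) with $n=\lfloor\ell/100\rfloor$ gives $h\cdot u\ge-O(1/\ell)$. The same bound for the form $G_k-h\cdot G$ gives $h\cdot u\le u_k+O(1/\ell)=O(1/\ell)$. ∎

### F.3 Moment estimates

The lower bound (22) below expresses that collisions at the rows of $K$ are frequent. The upper bound (23) will show that multiple collisions are rare.

**Lemma F.2.** *There are absolute constants $\gamma\le1/100$, $\varepsilon_0$, $C_1$ and $c>0$ with the following property. If $\ell\ge4/\gamma$ and $n=\lfloor\gamma\ell\rfloor$, then for $0\le j\le n$,*
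$$
\sum_{k\in K}a_k\,\mathbb E[XH_k^2U^j]\ge c\,\varepsilon p\,\nu_j, \tag{22}
$$
*and for every monomial $G^\kappa$ of degree at most 4,*
$$
\mathbb E[XG^\kappa U^j]=O\big(\nu_j\,\mathbb E[G^\kappa]\,(\varepsilon+\kappa\cdot r)\big). \tag{23}
$$
*For $j=0$, the bound (22) holds for every $\ell\ge2$.*

*Proof.* Fix $k\in K$, and write $H=H_k=h\cdot G$. We first consider $j=0$. From $0\le\mathbb E[XH]\le\mathbb E[XG_k]$ we get
$$
-\varepsilon\le y\cdot h\le\varepsilon+y_k. \tag{24}
$$
By (4),
$$
\mathbb E[XH^2]=\varepsilon^3\sigma(h)^2+\varepsilon^2\|h\|_2^2+2\varepsilon^2\sigma(h)\,(y\cdot h)+2\varepsilon\sum_xy_xh_x^2 .
$$
Here $\sum_xy_xh_x^2\ge r_kh_k^2-2\tau$, and $h_k\ge0.02$. Therefore
$$
\mathbb E[XH^2]\ge8\cdot10^{-4}\,\varepsilon r_k-4\varepsilon^2. \tag{25}
$$

Now let $\ell\ge4/\gamma$. Equip power series with the submultiplicative norm $\|f\|=\sum_b|f_b|(2n)^b$. By (19) and (20), for $j\le n$,
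$$
\big|\mathbb E[FU^j]/\nu_j-\mathbb EF\big|\le\|\widehat F-\widehat F(0)\|,\qquad\big|\mathbb E[FU^j]\big|\le\nu_j\|\widehat F\|. \tag{26}
$$
For $b\le5$ we have $\|\psi_x^b-1\|=O(n|u_x|)$, and $n|u_x|\le2\gamma$.

For vectors $h^{(1)},\dots,h^{(b)}$, write
$$
[h^{(1)},\dots,h^{(b)}]=\varepsilon\sum_xh^{(1)}_x\cdots h^{(b)}_x\,\psi_x^b .
$$
We have $\|[h]\|\le\varepsilon\big(|\sigma(h)|+2n|h\cdot u|+5n^2\sum_x|h_x|u_x^2\big)$, and likewise for $y$. So (17) and Lemmas E.1 and F.1 give
$$
\|[y]\|,\ \|[h]\|,\ \|[h,h]\|=O(\varepsilon).
$$

For the mixed terms, separate $x=k$ from the other coordinates, where $|h_x|\le\tau$. Since $n\tau\le\varepsilon$, the bound (18) gives
$$
n\sum_x|y_x||h_x||u_x|=O\big(\gamma|y_k|+1+1/w\big),\qquad
n\sum_x|y_x|h_x^2|u_x|=O\big(\gamma|y_k|+\tau(1+1/w)\big).
$$
The first estimate, together with (24), shows that $\|[y,h]\|=O(\varepsilon(|y_k|+1+1/w))$. The second shows that the non-constant part of $[y,h,h]$ has norm $O(\gamma\varepsilon|y_k|+\varepsilon^2(1+1/w))$.

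For $F=XH^2$, the moment-cumulant formula reads
$$
\widehat F=[y][h]^2+[y][h,h]+2[h][y,h]+2[y,h,h].
$$
Using $|y_k|\le r_k+\tau$, we conclude that
$$
\|\widehat F-\widehat F(0)\|=O\big((\gamma+\varepsilon)\,\varepsilon r_k+\varepsilon^2(1+1/w)\big).
$$
Fix $\gamma$ and $\varepsilon_0$ so small that the term in $r_k$ is at most $4\cdot10^{-4}\varepsilon r_k$. Combine this with (25) and (26), multiply by $a_k$, and sum over $K$. The result is
$$
\sum_{k\in K}a_k\mathbb E[XH_k^2U^j]\ge\varepsilon\nu_j\big(4\cdot10^{-4}p-O(\varepsilon(1+w))\big).
$$
For $j=0$ this follows from (25) alone, for every $\ell\geq 2$. By (15), a sufficiently large $C_1$ yields (22).

Finally, for $F=XG^\kappa$, the identity (5) gives
$$
\widehat F=\mathbb E[G^\kappa]\,\prod_x\psi_x^{\kappa_x}\,\Big([y]+\sum_x\kappa_xy_x\psi_x\Big).
$$
Now (23) follows from (26). ∎

### F.4 Counting collisions

For $n\le\ell$, define a measure on sequences $(j_1,\dots,j_n)$ of fitted topics by the weights
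$$
\mathbb E[XX_{j_1}\cdots X_{j_n}]\;\omega_{j_1}\cdots\omega_{j_n}. \tag{27}
$$
This measure is exchangeable, and it is non-negative by (3). Its total mass is $\mathbb E[XU^n]$.

For $k\in K$, define
$$
f_j(k)=1_{j>_ki}\,\frac{a_kA_{kj}}{2\varepsilon w\,\omega_j},\qquad\beta_k=\frac w{\sqrt T\,a_k}.
$$
Then
$$
\sum_j\omega_jf_j(k)X_j=\frac{a_k}{2\varepsilon w}H_k. \tag{28}
$$

The first term of (16) shows that $\sum_kf_j(k)\le1$. For $j>_ki$ we have $A_{kj}/w_j\le a_k/w$, so the second term of (16) shows that $f_j(k)\le T(a_k/w)^2=\beta_k^{-2}$. Taking the geometric mean with the bound $f_j(k)\le1$, we obtain
$$
\beta_kf_j(k)\le1. \tag{29}
$$
This step is the source of the factor $\sqrt T$ in the theorem. It shows that the collision kernel
$$
\varphi(j,j')=\sum_{k\in K}\beta_kf_j(k)f_{j'}(k)
$$
takes values in $[0,1]$.

**The case $\ell<4/\gamma$.** Take $n=2$. The integral of $\varphi(j_1,j_2)$ is at most the total mass. By (28), (4) and (17), this says that
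$$
\frac1{4\varepsilon^2w\sqrt T}\sum_{k\in K}a_k\mathbb E[XH_k^2]\le\mathbb E[XU^2]=\varepsilon\Big(1+\varepsilon\|u\|_2^2+2\,y\cdot u+2\sum_xy_xu_x^2\Big)=O(\varepsilon).
$$
Hence $p=O(\varepsilon^2w\sqrt T)$ by (22). Since $m$ is bounded by an absolute constant, (13) follows.

**The case $\ell\ge4/\gamma$.** Take $n=\lfloor\gamma\ell\rfloor\ge4$, and put $s=n^2/(\varepsilon^2\sqrt T)$. Let $\langle\cdot\rangle$ denote the integral against (27), divided by $\varepsilon\nu_n$. By (23), $\langle1\rangle=O(1)$.

Write $\varphi_{bb'}=\varphi(j_b,j_{b'})$. With all sums taken over tuples of distinct positions, set
$$
V=\sum_{b,b'}\varphi_{bb'},\qquad V_3=\sum_{b,b',b''}\sum_{k\in K}\beta_k^2f_{j_b}(k)f_{j_{b'}}(k)f_{j_{b''}}(k),\qquad V_4=\sum_{b_1,b_2,b_3,b_4}\varphi_{b_1b_2}\varphi_{b_3b_4}.
$$

The terms of $V^2$ that are not in $V_4$ have a common position, so they sum to at most $4\sum_b\big(\sum_{b'\ne b}\varphi_{bb'}\big)^2$. By Cauchy-Schwarz and $\sum_kf_j(k)\le1$,
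$$
\Big(\sum_{b'\ne b}\varphi_{bb'}\Big)^2\le\sum_{k\in K}f_{j_b}(k)\,\beta_k^2\Big(\sum_{b'\ne b}f_{j_{b'}}(k)\Big)^2 .
$$
When the last square is expanded, its diagonal terms contribute at most $\sum_{b'\ne b}\varphi_{bb'}$, by (29). Its other terms are those of $V_3$. Therefore
$$
V^2\le4V+4V_3+V_4. \tag{30}
$$

We integrate each term using (28). By (19) and (22), for an absolute constant $c'>0$,
$$
\lambda:=\langle V\rangle=\frac{n(n-1)}{4\varepsilon^2w\sqrt T}\sum_{k\in K}a_k\frac{\mathbb E[XH_k^2U^{n-2}]}{\varepsilon\nu_n}\ge c'\,\frac{sp}w>0. \tag{31}
$$

For $V_3$ and $V_4$ we replace $H_k$ by $G_k$. This can only increase the expectations, since each has $n+1\le m$ factors in $\mathcal K$. We then use (19), (23), the bounds $\mathbb EG_k^b=O(\varepsilon)$ for $1\le b\le4$, and $\varepsilon w\le p$ from (15). This gives
$$
\langle V_3\rangle=O\Big(\frac{n^3}{\varepsilon^3wT}\Big)\sum_{k\in K}a_k(\varepsilon+r_k)=O\Big(\frac{s^2\varepsilon p}w\Big).
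$$
In the same way, using (14) for the terms with $k=k'$,
$$
\langle V_4\rangle=O\Big(\frac{s^2}{w^2}\Big)\Big[\sum_{\substack{k,k'\in K\\k\ne k'}}a_ka_{k'}\,\varepsilon(\varepsilon+r_k+r_{k'})+\sum_{k\in K}a_k^2(\varepsilon+r_k)\Big]=O\Big(\frac{s^2\varepsilon p}w\Big).
$$
By (31), both quantities are $O(s\varepsilon\lambda)$.

Since the measure is non-negative, Cauchy-Schwarz and (30) give
$$
\lambda^2\le\langle1\rangle\langle V^2\rangle=O\big(\lambda(1+s\varepsilon)\big).
$$
Thus $\lambda=O(1+s\varepsilon)$, and (31) yields $p=O(w/s+\varepsilon w)$. Finally, $n$ is at least an absolute constant times $m$, so $1/s=O(\varepsilon^2\sqrt T/m^2)$. This proves (13), and with it the theorem. ∎

## G Proof of Proposition 4.4

The claim is trivial for $\varepsilon\ge1/64$. Otherwise Section E applies, with $m=3$ and $\tau=\varepsilon/2$. Fix a column $i$.

By (6), $\mathbb E(\theta_i')^b=w^b\,\mathbb EX^b/\mathbb ES^b$ for $b\le3$. Both $\theta_i'$ and $S$ are non-negative, so Cauchy-Schwarz gives
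$$
\big(\mathbb E(\theta_i')^2\big)^2\le\mathbb E\theta_i'\;\mathbb E(\theta_i')^3,\qquad(\mathbb ES^2)^2\le\mathbb ES\;\mathbb ES^3 .
$$
Together these imply $(\mathbb EX^2)^2\le\mathbb EX\,\mathbb EX^3$.

Put $v=\|y\|_2^2$. By (4) and $\sum_xy_x^3\le v^{3/2}$, the last inequality gives
$$
(\varepsilon+v)^2\le\varepsilon^2+3\varepsilon v+2v^{3/2}.
$$
Hence $v\le\varepsilon+2\sqrt v$, and so $v\le6$. Since $a\cdot y=1$, we get $g\ge1/6$. A largest entry of $a$ therefore satisfies $a_k\ge g/w\ge1/(6w)$, and (9) gives
$$
|1-a_ky_k|\le3\varepsilon w^2 .
$$

If $w\le1/(8\sqrt\varepsilon)$, then $a_ky_k>0.94$ and $\varepsilon w\le0.09$. So $\mu_i'$ retains $\mu_k$, by Lemma E.3. Different columns give different rows $k$, by the first identity in (8). Since $\sum_iw_i=T$, at most $8\sqrt\varepsilon\,T$ columns have $w_i>1/(8\sqrt\varepsilon)$. ∎
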